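\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{Backtracking Is Enough: Optimal Convergence\\ of the Nesterov Accelerated Tensor Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nesterov Accelerated Tensor Method of order $p$ has the guarantee $O(T^{-(p+1)})$, polynomially worse than the optimal rate $O(T^{-(3p+1)/2})$. Kamzolov et al.\ observed that its backtracking variant, NATA, nevertheless outperforms optimal and near-optimal methods in practice. We show that backtracking can improve the exponent. First, if the weights of NATA are not capped and its acceptance test includes any fixed positive margin, then the best iterate converges at the optimal rate for every $p\geq2$, with two tensor steps per iteration on average. The iteration itself is unchanged, and no bisection or momentum damping is used. Second, the margin cannot be dropped: without it, the worst-case rate for $p=2$ is exactly $T^{-3}$, already on two-dimensional quadratics. Third, the same analysis shows that the Monteiro--Svaiter method is optimal when its bisection is replaced by plain backtracking. This gives a parameter-free method of any order whose oracle complexity is optimal for all H\"older exponents. The proofs rest on one observation: the accepted iterates later pass close to a rejected trial point, so a discarded trial still certifies progress.
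\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is convex and has a minimizer $x^\ast$. We write $f^\ast=f(x^\ast)$ and $R=\|x_0-x^\ast\|$, where $x_0$ is the starting point. Our main smoothness assumption is the following, with $p\geq2$.

\begin{definition}
The $p$-th derivative of $f$ is $L_p$-Lipschitz-continuous if
\begin{equation}\label{eq:lip}
\|D^pf(x)-D^pf(y)\|_{op}\leq L_p\|x-y\|\qquad\forall x,y\in\R^d.
\end{equation}
\end{definition}

There are two main families of accelerated methods for this class. The first is due to \citet{nesterov2008,nesterov2021a}. It combines one regularized Taylor step with an estimating sequence built on $\|z-x_0\|^{p+1}$. Its error after $T$ iterations is at most $R^{p+1}/A_T$, where $A_T\sim T^{p+1}/L_p$ is the sum of the weights in the estimating sequence.

The second family starts with \citet{monteiro2013}. It uses a quadratic prox-function and matches the lower bound $\Omega(L_pR^{p+1}T^{-(3p+1)/2})$ of \citet{arjevani2019} up to a logarithm. The logarithm comes from a bisection that enforces a two-sided condition. The weight must be small enough for the step to be valid, and the step must be long enough to certify progress. Backtracking enforces only the first half. The logarithm was removed by changing the iteration: \citet{kovalev2022} added an inner extragradient loop, and \citet{carmon2022} introduced momentum damping. The distinction persists in recent work. For $p=2$, \citet{agafonov2026} obtain $O(T^{-3})$ for an adaptive Monteiro--Svaiter method without damping, and $O(T^{-7/2})$ with it.

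Experiments rank the two families differently. \citet{kamzolov2024} proposed the Nesterov Accelerated Tensor Method with $A_t$-Adaptation (NATA). It enlarges the weights after a successful step and shrinks them whenever the estimating-sequence inequality fails. On logistic regression, NATA was faster than all near-optimal and optimal methods that they tested. Its proved rate, however, is still $O(T^{-(p+1)})$. This suggests two questions:
\begin{center}\textit{
Can the adaptation of $A_t$ improve the exponent of Nesterov's method?\\
Does optimal high-order acceleration need anything beyond backtracking?}
\end{center}

\textbf{Contributions.} Our results are as follows.
\begin{enumerate}
\item \textbf{Optimal Rate for the Nesterov Accelerated Tensor Method.} We remove the cap on the weights of NATA and add a margin $\sigma\in[0,1]$ to its acceptance test. After $2T+O(1)$ tensor steps with regularization constant $M$, the best iterate has error
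\[
O\left(\frac{MR^{p+1}}{T^{p+1}(1+\sigma T)^{(p-1)/2}}\right)
\]
(Theorem~\ref{thm:main}). This is optimal for every fixed $\sigma>0$. The guarantee for Nesterov's scheme thus improves from $T^{-3}$ to $T^{-7/2}$ for $p=2$, and from $T^{-4}$ to $T^{-5}$ for $p=3$. Restarts that do not use the growth constants then give global superlinear convergence (Corollary~\ref{cor:super}).
\item \textbf{Necessity of the Margin.} With $\sigma=0$, which is the original test, the rate $T^{-3}$ for $p=2$ cannot be improved even if the weights are not capped (Theorem~\ref{thm:lower}).
\item \textbf{Universal Optimal Acceleration without Bisection or Damping.} The Monteiro--Svaiter method with plain backtracking has optimal oracle complexity for every order, every H\"older exponent and inexact Hessians. It uses none of the problem constants (Theorem~\ref{thm:ms}). For $p\geq3$, we know of no earlier optimal method that adapts to the H\"older exponent.
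\end{enumerate}

\section{Basic Methods}
\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean. The Taylor polynomial at $y$ and the regularized model are
\[
\Phi_{y,p}(x)=f(y)+\sum_{k=1}^p\tfrac1{k!}D^kf(y)[x-y]^k,\qquad
\Omega_{y,M}(x)=\Phi_{y,p}(x)+\tfrac{M}{(p+1)!}\|x-y\|^{p+1}.
\]

\textbf{Tensor step.} We use only two properties of the basic step.

\begin{definition}
Let $M>0$ and $\chi\geq1$. A point $x$ is a \textbf{tensor step} from $y$ if
\begin{equation}\label{eq:step}
\la\nabla f(x),y-x\ra\geq\chi^{-1}M\|x-y\|^{p+1},\qquad \|\nabla f(x)\|\leq\chi M\|x-y\|^p.
\end{equation}
\end{definition}

Suppose that \eqref{eq:lip} holds and $M\geq2L_p$. Then every $x$ with $\|\nabla\Omega_{y,M}(x)\|\leq\frac16\|\nabla f(x)\|$ is a tensor step with $\chi=5\,p!$. Indeed, put $r=\|x-y\|$. The Taylor bound $\|\nabla f(x)-\nabla\Phi_{y,p}(x)\|\leq L_pr^p/p!$ gives
\[
\big\|\nabla f(x)-\tfrac M{p!}r^{p-1}(y-x)\big\|\leq\tfrac{M}{2\,p!}r^p+\tfrac16\|\nabla f(x)\|.
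\]
Hence $\|\nabla f(x)\|\leq\frac{9M}{5\,p!}r^p$ and $\la\nabla f(x),y-x\ra\geq\frac{M}{5\,p!}r^{p+1}$. This covers the Cubic Regularized Newton step \citep{nesterov2006}, the exact tensor step, and the inexact third-order step of \citet{nesterov2021b} used by \citet{kamzolov2024}.

\textbf{Acceleration with backtracking.} Both methods in this paper start from $A_0=0$ and $v_0=x_0$. A trial at iteration $t\geq1$ takes a weight $a_t>0$, forms
\begin{equation}\label{eq:coupling}
A_t=A_{t-1}+a_t,\qquad y_t=\frac{A_{t-1}x_{t-1}+a_tv_{t-1}}{A_t},
\end{equation}
and computes a point $x_t$ from $y_t$. The weights obey the following rule with a fixed $\theta>1$.
\begin{center}
(B)\quad\parbox[t]{0.85\linewidth}{The first trial weight at iteration $t\geq2$ is at least $\theta a_{t-1}$. A rejected trial is discarded, and the weight is divided by $\theta$.}
\end{center}
Indexed symbols refer to accepted trials, and symbols with a hat refer to rejected ones. We write
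\[
\tau_t=\frac{a_t}{A_t},\quad g_t=\nabla f(x_t),\quad r_t=\|x_t-y_t\|,\quad
\Delta_t=f(x_{t-1})-f(x_t)-\la g_t,x_{t-1}-x_t\ra\geq0.
\]

\section{Analysis of Backtracking}\label{sec:back}
A rejection shows that the step from the trial point $\hat y$ was long. The accepted step starts from a different point and may be arbitrarily short, so it certifies nothing. However, if the next few accepted steps are also short, the iterates move almost along a straight line through $\hat y$. Convexity then prevents the step from $\hat y$ from being long. This argument works provided that the next weights do not collapse, which motivates a definition.

\begin{definition}
Let $m=\lceil2\theta\rceil$. Iteration $t$ is a \textbf{valley} if it contains a rejected trial and $a_i\geq a_t/2$ for all $t<i\leq t+m$.
\end{definition}

The last rejected trial of a valley $t$ has
\[
\hat a=\theta a_t,\qquad \hat A=A_{t-1}+\theta a_t,\qquad \hat y=(A_{t-1}x_{t-1}+\theta a_tv_{t-1})/\hat A.
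\]
The first lemma compares this trial with the later iterates.

\begin{lemma}\label{lem:return}
Let $t$ be a valley. There is an index $k$ with $t<k\leq t+m$ and $\sum_{i=t}^{k-1}a_i<\theta a_t$ such that, for all $u\in\R^d$,
\begin{equation}\label{eq:return}
\la\nabla f(u),\hat y-u\ra\leq e\,\|\nabla f(u)\|+\|g_k\|\big(\|\hat y-u\|+e\big)+\Delta_k,
\end{equation}
where $e=\theta\tau_t\max_{t\leq i<k}\|v_i-v_{t-1}\|+\sum_{i=t}^kr_i$.
\end{lemma}

\begin{proof}
We have $A_t<\hat A\leq A_{t+m}$. Let $k$ be the first index with $A_k\geq\hat A$. Then $t<k\leq t+m$ and $\sum_{i=t}^{k-1}a_i<\theta a_t$. Write $\hat A=A_{k-1}+\omega_ka_k$ with $\omega_k\in(0,1]$, and put $\omega_i=1$ for $i<k$. The point
\[
z=\big((1-\omega_k)A_{k-1}x_{k-1}+\omega_kA_kx_k\big)/\hat A
\]
lies on the segment $[x_{k-1},x_k]$. By \eqref{eq:coupling},
\[
A_ix_i-A_{i-1}x_{i-1}=a_iv_{i-1}+A_i(x_i-y_i).
\]
Sum these identities over $t\leq i\leq k$ with the weights $\omega_i$. Since $\sum_{i=t}^k\omega_ia_i=\theta a_t$, we get
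\[
\hat A(z-\hat y)=\sum_{i=t}^k\omega_ia_i(v_{i-1}-v_{t-1})+\sum_{i=t}^k\omega_iA_i(x_i-y_i).
\]
As $\omega_iA_i\leq\hat A$ and $\theta a_t/\hat A\leq\theta\tau_t$, it follows that $\|z-\hat y\|\leq e$.

The convex function $f(\cdot)-f(x_k)-\la g_k,\cdot-x_k\ra$ is nonnegative. It equals $0$ at $x_k$ and $\Delta_k$ at $x_{k-1}$, so it is at most $\Delta_k$ at $z$. Therefore
\[
\la\nabla f(u),z-u\ra\leq f(z)-f(u)\leq\Delta_k+\la g_k,z-u\ra.
\]
Together with $\|z-\hat y\|\leq e$, this gives \eqref{eq:return}.
\end{proof}

The second lemma shows that it suffices to control the valleys. In its statement, $n(A)$ is the intended number of iterations for doubling the total weight $A$. Put $n_0=\max\{2,(1-\theta^{-1/2})^{-1}\}$. We call $n:(0,\infty)\to[n_0,\infty)$ \textbf{admissible} if both $n(A)$ and $A/n(A)$ are nondecreasing. In particular, $n(2A)\leq2n(A)$.

\begin{lemma}\label{lem:count}
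Suppose that (B) holds and $a_t\geq\underline a>0$ for all $t\leq T$. Let $n$ be admissible and put $\phi_t=\tau_tn(A_t)$. Let $V(U)$ be the set of valleys $t\leq T-m$ with $\phi_t<1$ and $U\leq A_t<2U$. If
\begin{equation}\label{eq:budget}
\sum_{t\in V(U)}\frac1{\phi_t}\leq Kn(U)\qquad\text{for all }U>0,
\end{equation}
then, with a constant $C_\theta$ that depends only on $\theta$,
\[
T\leq C_\theta(1+K)\,\mathcal N,\qquad\text{where}\quad \mathcal N=\sum_{j\geq0:\ 2^j\underline a\leq A_T}n(2^j\underline a).
\]
\end{lemma}

\begin{proof}
An iteration with $\phi_t\geq1$ and $U\leq A_t<2U$ has $a_t\geq U/(2n(U))$. The weights of these iterations sum to less than $2U$, so there are at most $4n(U)$ of them. Taking $U=2^j\underline a$, we find at most $4\mathcal N$ iterations with $\phi_t\geq1$.

Now let $\phi_t<1$, and put $\varkappa=\min\{\theta^{1/2},2^{1/m}\}$. Assign to $t$ an index $s$ that minimizes $\phi_s\varkappa^{|s-t|}$ over $1\leq s\leq T$. By minimality and the triangle inequality,
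\begin{equation}\label{eq:envelope}
\phi_s<1,\qquad |s-t|\leq\log_\varkappa(1/\phi_s),\qquad \phi_i\geq\phi_s\varkappa^{-|i-s|}\quad(1\leq i\leq T).
\end{equation}
In particular $\tau_s<1/n_0$. Since $\tau_1=1$, we have $s\geq2$. Iteration $s$ contains a rejection. Otherwise (B) would give
\[
\frac{\phi_s}{\phi_{s-1}}\geq\frac{a_s}{a_{s-1}}\cdot\frac{A_{s-1}}{A_s}\geq\theta(1-\tau_s)>\theta^{1/2}\geq\varkappa,
\]
which contradicts \eqref{eq:envelope}.

Suppose that $s\leq T-m$. Since $a_i=\phi_iA_i/n(A_i)$ and $A/n(A)$ is nondecreasing, \eqref{eq:envelope} yields $a_i\geq\varkappa^{-m}a_s\geq a_s/2$ for $s<i\leq s+m$. Thus $s$ is a valley. At most $1+2\log_\varkappa(1/\phi_s)\leq C_\theta/\phi_s$ iterations are assigned to it. By \eqref{eq:budget}, all such $s$ account for at most $C_\theta K\mathcal N$ iterations.

Finally, suppose that $s>T-m$. Since $\phi_s\geq\underline a/A_T$, we have $t>T-m-\log_\varkappa(A_T/\underline a)$. The sum $\mathcal N$ has $1+\lfloor\log_2(A_T/\underline a)\rfloor$ terms, each at least $2$. Hence there are at most $C_\theta\mathcal N$ such $t$.
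\end{proof}

\section{Optimal Convergence of NATA}
Algorithm~\ref{alg:nata} is NATA of \citet{kamzolov2024} with two changes. The coefficient $\nu$ is not confined to an interval $[\nu^{\min},\nu^{\max}]$, and the test contains the term $\sigma B_t$. A finite cap would force $A_T\leq\nu^{\max}T^{p+1}/M$, and the floor turns out to be unnecessary. The point $v_t$ has a closed form, so $B_t$ costs $O(d)$ operations and no oracle calls.

\begin{algorithm}[ht]
\caption{NATA with a margin}\label{alg:nata}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0=v_0$, $M$, $\nu=\nu_0>0$, $\theta>1$, $\sigma\in[0,1]$.
\STATE $A_0=B_0=0$ and $\psi_0(z)=\frac1{p+1}\|z-x_0\|^{p+1}$
\FOR{$t=1,2,\ldots$}
\STATE\label{line:trial} $a_t=\frac\nu M\big(t^{p+1}-(t-1)^{p+1}\big)$; compute $A_t$ and $y_t$ by \eqref{eq:coupling}
\STATE $x_t$ is a tensor step \eqref{eq:step} from $y_t$
\STATE $\psi_t(z)=\psi_{t-1}(z)+a_t[f(x_t)+\la\nabla f(x_t),z-x_t\ra]$ and $v_t=\argmin_z\psi_t(z)$
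\STATE $B_t=B_{t-1}+\psi_t(v_{t-1})-\psi_t(v_t)$
\IF{$\psi_t(v_t)\geq A_tf(x_t)+\sigma B_t$}
\STATE accept the trial and set $\nu=\theta\nu$
\ELSE
\STATE discard the trial, set $\nu=\nu/\theta$, and return to Line~\ref{line:trial}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Theorem~\ref{thm:main} and its proof, $c$ and $C$ denote positive constants that depend only on $p$, $\chi$, $\theta$ and $\min\{\nu_0,1\}$. Their values may change from line to line.

\begin{theorem}\label{thm:main}
Let $f$ be convex and $p\geq2$. For every $T\geq1$, the first $T$ iterations of Algorithm~\ref{alg:nata} use at most $2T+\log_\theta(C\nu_0)$ tensor steps, and
\begin{equation}\label{eq:main}
\min_{1\leq t\leq T}f(x_t)-f^\ast\leq\frac{CMR^{p+1}}{T^{p+1}(1+\sigma T)^{(p-1)/2}}.
\end{equation}
If $\sigma>0$, then on every fixed problem the last iterate satisfies $f(x_T)-f^\ast=o(T^{-(3p+1)/2})$.
\end{theorem}

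Under \eqref{eq:lip}, with $M=pL_p$ and fixed $\sigma>0$, the method therefore finds an $\e$-solution in $O(1+(L_pR^{p+1}/\e)^{2/(3p+1)})$ tensor steps. This matches the lower bound of \citet{arjevani2019}.

\subsection{Gains and losses of the estimating sequence}
Dividing $f$ by $M$ and multiplying the weights by $M$, we may assume that $M=1$. Define the slack $S_t$, the gain $E_t$ and the loss $\ell_t$ by
\[
S_t=\psi_t(v_t)-A_tf(x_t),\quad E_t=A_{t-1}\Delta_t+A_t\la g_t,y_t-x_t\ra,\quad \ell_t=\psi_t(v_{t-1})-\psi_t(v_t).
\]
By \eqref{eq:coupling}, $E_t=A_{t-1}(f(x_{t-1})-f(x_t))+a_t\la g_t,v_{t-1}-x_t\ra$. Evaluating $\psi_t$ at $v_{t-1}$ then gives
\begin{equation}\label{eq:balance}
S_t=S_{t-1}+E_t-\ell_t,\qquad S_0=0.
\end{equation}
Moreover, \eqref{eq:step} implies
\begin{equation}\label{eq:gain}
E_t\geq A_{t-1}\Delta_t+\chi^{-1}A_tr_t^{p+1}.
\end{equation}
Both relations also hold for rejected trials.

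Put $w_t=\|v_t-x_0\|$ and $J(u)=\|u\|^{p-1}u$. The optimality condition for $v_t$ is $J(v_t-x_0)=-\sum_{i\leq t}a_ig_i$. The identity
\[
2\la J(u)-J(u'),u-u'\ra=(\|u\|^{p-1}+\|u'\|^{p-1})\|u-u'\|^2+(\|u\|^{p-1}-\|u'\|^{p-1})(\|u\|^2-\|u'\|^2)
\]
shows that
\begin{equation}\label{eq:J}
\|J(u)-J(u')\|\geq\tfrac12\max\{\|u\|,\|u'\|\}^{p-1}\|u-u'\|\geq2^{-p}\|u-u'\|^p.
\end{equation}
The classical analysis relies on uniform convexity, which corresponds to the last expression. The middle one records that $\psi_t$ has curvature of order $w_t^{p-1}$ near $v_t$.

\begin{lemma}\label{lem:basic}
Let $\xi_0=4^{-p}\chi^{-2p-1}$ and $\underline\nu=\min\{\nu_0,\ \xi_0(\theta(p+1))^{-p-1}\}$.
\begin{enumerate}
\item[(a)] Every accepted iterate satisfies
\begin{equation}\label{eq:local}
A_t(f(x_t)-f^\ast)+\frac\sigma2\sum_{i=1}^tE_i\leq\min\{w_t^pR,\ R^{p+1}\}.
\end{equation}
\item[(b)] A trial rejected at iteration $t$, with step length $\hat r=\|\hat x-\hat y\|$, satisfies
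\begin{equation}\label{eq:reject}
\frac{\hat a^{p+1}}{\hat A^p}>\xi_0,\qquad \hat r^{\,p-1}\geq\frac{\hat A\,w_{t-1}^{p-1}}{4\chi^3\hat a^2}.
\end{equation}
\item[(c)] We always have $\nu\geq\underline\nu$. In particular, every iteration terminates, $a_t\geq\underline\nu$ and $A_t\geq\underline\nu\,t^{p+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $S_t=\sum_{i\leq t}E_i-B_t\geq\sigma B_t$, and hence $S_t\geq\frac\sigma{1+\sigma}\sum_{i\leq t}E_i$. The function $\psi_t-\psi_0$ is affine with gradient $-J(v_t-x_0)$. By convexity of $f$, its value at $x^\ast$ is at most $A_tf^\ast$. Thus
\[
\psi_t(v_t)-A_tf^\ast\leq\psi_0(v_t)+\la J(v_t-x_0),x^\ast-v_t\ra\leq w_t^pR-\tfrac p{p+1}w_t^{p+1}\leq\tfrac1{p+1}R^{p+1}.
\]
The left-hand side equals $A_t(f(x_t)-f^\ast)+S_t$.

(b) Since $S_{t-1}\geq\sigma B_{t-1}$, a rejection implies $\hat E<(1+\sigma)\hat\ell$. Since $v_{t-1}$ minimizes $\psi_{t-1}$, we have $\hat\ell\leq\hat a\|\hat g\|\|\hat v-v_{t-1}\|$. By \eqref{eq:gain} and \eqref{eq:step},
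\[
\chi^{-1}\hat A\hat r^{\,p+1}<2\chi\hat a\hat r^{\,p}\|\hat v-v_{t-1}\|.
\]
So $\hat r>0$ and $\hat A\hat r<2\chi^2\hat a\|\hat v-v_{t-1}\|$. By \eqref{eq:J} and \eqref{eq:step},
\[
\|\hat v-v_{t-1}\|\leq2(\chi\hat a)^{1/p}\hat r,\qquad w_{t-1}^{p-1}\|\hat v-v_{t-1}\|\leq2\chi\hat a\hat r^{\,p}.
\]
These two bounds give the two parts of \eqref{eq:reject}.

(c) Suppose that all values of $\nu$ so far are at least $\underline\nu$, and that the current one is at most $\theta\underline\nu$. The current trial has weight $a\leq\theta\underline\nu(p+1)t^p$ and total weight $A\geq\underline\nu\,t^{p+1}$. Hence $a^{p+1}/A^p\leq\xi_0$, and the trial is accepted by (b). Thus $\nu$ never drops below $\underline\nu$.
\end{proof}

Next, we show that every valley is followed by a definite gain. Put $\xi_t=a_t^{p+1}/A_t^p=A_t\tau_t^{p+1}$.

\begin{lemma}\label{lem:valley}
If $t$ is a valley of Algorithm~\ref{alg:nata}, then $\xi_t\geq c$ and
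\begin{equation}\label{eq:valley}
\sum_{i=t}^{t+m}E_i\geq c\,w_{t-1}^{p+1}\,\xi_t^{-2/(p-1)}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho=w_{t-1}(A_t/a_t^2)^{1/(p-1)}$. Since $\hat a=\theta a_t$ and $\hat A\geq A_t$, \eqref{eq:reject} gives $\xi_t\geq c$ and $\hat r\geq c\rho$. Define $\bar r$ by
\[
A_t\bar r^{\,p+1}=\chi\sum_{i=t}^{t+m}E_i.
\]
As $A_t\rho^{p+1}=w_{t-1}^{p+1}\xi_t^{-2/(p-1)}$, it suffices to prove that $\bar r\geq c\rho$. We may therefore assume that $\bar r<\rho$ and $\bar r<\hat r$. In particular, $w_{t-1}>0$.

Take $k$ and $e$ from Lemma~\ref{lem:return}. By \eqref{eq:gain} and \eqref{eq:step}, we have $r_i\leq\bar r$ and $\|g_i\|\leq\chi\bar r^{\,p}$ for $t\leq i\leq k$. Since $A_{k-1}\geq A_t$, we also have $\Delta_k\leq\bar r^{\,p+1}$. For $t\leq i<k$, \eqref{eq:J} gives
\[
\|v_i-v_{t-1}\|\leq\frac2{w_{t-1}^{p-1}}\sum_{j=t}^{i}a_j\|g_j\|\leq\frac{2\theta\chi a_t\bar r^{\,p}}{w_{t-1}^{p-1}}.
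\]
Consequently, $e\leq2\theta^2\chi\bar r(\bar r/\rho)^{p-1}+(m+1)\bar r\leq C\bar r$. Apply \eqref{eq:return} at the rejected point $u=\hat x$ and use \eqref{eq:step}:
\[
\chi^{-1}\hat r^{\,p+1}\leq\chi e\,\hat r^{\,p}+\chi\bar r^{\,p}(\hat r+e)+\bar r^{\,p+1}\leq C\bar r\,\hat r^{\,p}.
\]
Hence $\bar r\geq c\hat r\geq c\rho$.
\end{proof}

\subsection{Proof of the optimal rate}
One difficulty remains. The gain in \eqref{eq:valley} is small when $v_{t-1}$ is close to $x_0$, where $\psi_0$ is flat. The first bound in \eqref{eq:local} resolves it: a small $w_t$ forces both the accumulated gain and the current error to be small.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the first $T$ iterations contain $j$ rejections, the last accepted coefficient is $\nu_0\theta^{T-1-j}\geq\underline\nu$. This bounds the number $T+j$ of tensor steps as claimed. If $R=0$, all errors vanish by \eqref{eq:local}. Otherwise, replacing $f$ by $f(x_0+Rz)/R^{p+1}$, we may assume that $R=1$.

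Let $\e=\min_{1\leq t\leq T}f(x_t)-f^\ast$, and assume that $\e>0$. Lemma~\ref{lem:basic} gives $\e A_T\leq1$, so $\e\leq CT^{-(p+1)}$. To obtain \eqref{eq:main}, it remains to show for $\sigma>0$ that
\begin{equation}\label{eq:goal}
T\leq CN,\qquad\text{where}\quad N=\big(\sigma^{(p-1)/2}\e\big)^{-2/(3p+1)}.
\end{equation}

For $1\leq t\leq T$, put $Z_t=\e A_t+\frac\sigma2\sum_{i\leq t}E_i$. This sequence increases, and $Z_t\leq\min\{w_t^p,1\}$ by \eqref{eq:local}. For a valley $2\leq t\leq T-m$, Lemma~\ref{lem:valley} gives
\[
Z_{t+m}\geq Z_{t-1}(1+X),\qquad\text{where}\quad X=c\,\sigma Z_{t-1}^{1/p}\xi_t^{-2/(p-1)}\leq C.
\]
Since $X$ is bounded, $1-(1+X)^{-1/p}\geq cX$. Therefore
\begin{equation}\label{eq:potential}
Z_{t-1}^{-1/p}-Z_{t+m}^{-1/p}\geq c\,\sigma\,\xi_t^{-2/(p-1)}.
\end{equation}

We apply Lemma~\ref{lem:count} with $\underline a=\underline\nu$ and the admissible function
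\[
n(A)=\max\Big\{n_0,\ N(\e A)^{\frac{p+1}{p(3p+1)}}\Big\},\qquad\text{for which}\quad
n(A)^{\frac{3p+1}{p-1}}\geq\frac{A^{2/(p-1)}}{\sigma(\e A)^{1/p}}.
\]
Let $t\in V(U)$. Then $\tau_t<1/2$, so $t\geq2$ and $Z_{t-1}\geq\e A_{t-1}\geq\e U/2$. Sum \eqref{eq:potential} over $V(U)$. Each difference $Z_{i-1}^{-1/p}-Z_i^{-1/p}$ is counted at most $m+1$ times, so
\begin{equation}\label{eq:sum}
\sum_{t\in V(U)}\xi_t^{-2/(p-1)}\leq\frac C{\sigma(\e U)^{1/p}}.
\end{equation}
On the other hand, $\xi_t=A_t(\phi_t/n(A_t))^{p+1}$. For any admissible $n$, the inequality $\phi_t<1$ therefore implies
\begin{equation}\label{eq:convert}
\xi_t^{-2/(p-1)}\geq\frac1{\phi_t\,n(A_t)}\cdot\frac{n(A_t)^{(3p+1)/(p-1)}}{A_t^{2/(p-1)}}.
\end{equation}
For our $n$ and $t\in V(U)$, the right-hand side is at least $c/(\phi_t\,n(U)\,\sigma(\e U)^{1/p})$. Comparing with \eqref{eq:sum}, we obtain \eqref{eq:budget} with $K=C$. Since $\e A_T\leq1$, Lemma~\ref{lem:count} and a geometric sum give
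\[
T\leq C\Big(1+\log\frac1{\e\underline\nu}+N\Big)\leq CN.
\]
The last inequality uses $\e\underline\nu\leq1$ and $\sigma\leq1$. This proves \eqref{eq:goal}.

We turn to the last iterate. If $E_1=0$, then $r_1=0$ and $\nabla f(x_0)=0$, and \eqref{eq:local} with $x^\ast=x_0$ shows that all errors vanish. Otherwise, \eqref{eq:local} gives $w_t^p\geq\sigma E_1/2>0$ for all $t\geq1$, and $\sum_iE_i<\infty$. By Lemma~\ref{lem:valley}, the sum of $\xi_t^{-2/(p-1)}$ over all valleys converges. Given $\eta>0$, choose $t_0$ such that its part over $t>t_0$ is at most $\eta$. Take
\[
n(A)=\max\big\{n_1,\ (\eta^{(p-1)/2}A)^{2/(3p+1)}\big\},
\]
with $n_1\geq n_0$ so large that $\phi_t\geq1$ for $t\leq t_0$. By \eqref{eq:convert}, condition \eqref{eq:budget} holds with $K=2$. Hence
\[
T\leq Cn_1\big(1+\log(A_T/\underline\nu)\big)+C\big(\eta^{(p-1)/2}A_T\big)^{2/(3p+1)}.
\]
Since $A_T\to\infty$ and $\eta$ is arbitrary, $T=o(A_T^{2/(3p+1)})$. Finally, $f(x_T)-f^\ast\leq1/A_T$.
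\end{proof}

\subsection{The margin is necessary}
By \eqref{eq:balance}, the original test allows the losses to consume all the gains. The point $v_t$ can then be reflected back and forth along a direction of high curvature, and this oscillation blocks every increase of $\nu$. The next theorem shows that the change of exponent at $\sigma=0$ in \eqref{eq:main} is real.

\begin{theorem}\label{thm:lower}
Let $p=2$, $\sigma=0$, $M=2$ and $\theta\geq3$. There is $c_\theta>0$ such that, for every $T\geq1$, there exist $\nu_0\in[3,4]$, a convex quadratic $f$ on $\R^2$ and a point $x_0\neq x^\ast$ for which Algorithm~\ref{alg:nata} with exact Cubic Regularized Newton steps satisfies
\[
\min_{1\leq t\leq T}f(x_t)-f^\ast\geq c_\theta\frac{MR^3}{T^3}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In this example $\nu$ never falls below $\nu_0$, so the floor $\nu^{\min}$ of the original method would play no role.

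\subsection{Global superlinear convergence}
\citet{kamzolov2024} also ask whether accelerated methods converge superlinearly. Theorem~\ref{thm:main} gives such a bound through restarts, a standard device for uniformly convex problems \citep{nesterov2008,gasnikov2019}. Let $X^\ast$ be the set of minimizers, and assume that
\begin{equation}\label{eq:growth}
f(x)-f^\ast\geq\tfrac\mu q\dist(x,X^\ast)^q\quad\forall x\in\R^d,\qquad\text{where }\mu>0,\ 2\leq q<p+1.
\end{equation}
Fix $\sigma>0$, $\theta$ and $\nu_0$. An \emph{epoch} of length $k$ runs $k$ iterations of Algorithm~\ref{alg:nata} and passes its best iterate to the next epoch. \emph{Cycle} $j=0,1,\ldots$ starts at $x_0$. It runs epochs of lengths $2^j,2^{j-1},\ldots,1$, followed by $2^j$ more epochs of length $1$. This schedule does not depend on $\mu$, $q$, $R$ or the target accuracy.

\begin{corollary}\label{cor:super}
Let $\kappa=MR^{p+1-q}/\mu$. After a total of $T\geq C'(1+\kappa^{2/(3p+1)})$ iterations, the best point $\bar x$ found satisfies
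\[
f(\bar x)-f^\ast\leq\tfrac\mu qR^q\cdot2^{-\left(\frac{p+1}q\right)^{T/12}}.
\]
Here $C'$ depends only on $p,q,\chi,\theta,\sigma,\nu_0$, and the number of tensor steps is $O(T)$.
\end{corollary}

\begin{proof}
Put $\zeta=(3p+1)/2$ and $\gamma=(p+1-q)/q$. Within a cycle, let epoch $i\geq0$ have length $k_i$ and start at distance $R_i\geq0$ from $X^\ast$. By Theorem~\ref{thm:main}, its output has error at most
\[
C_\sigma MR_i^{p+1}k_i^{-\zeta}=\tfrac\mu qR_i^q\varrho_i^\zeta,\qquad\text{where}\quad \varrho_i=k_i^{-1}\big(qC_\sigma MR_i^{p+1-q}/\mu\big)^{1/\zeta}.
\]
By \eqref{eq:growth}, $R_{i+1}\leq R_i\varrho_i^{\zeta/q}$. Since $k_{i+1}\geq k_i/2$, we get $\varrho_{i+1}\leq2\varrho_i^{1+\gamma}$. If $2^{1/\gamma}\varrho_0\leq1/2$, induction gives $2^{1/\gamma}\varrho_i\leq2^{-(1+\gamma)^i}$ and $R_i\leq R$.

Cycles $0,\ldots,j$ contain fewer than $6\cdot2^j$ iterations. Hence the last complete cycle has $2^j>T/12$. For large enough $C'$, it satisfies $2^{1/\gamma}\varrho_0\leq1/2$, and its last epoch has index $i\geq2^j$. This gives the error bound. Each epoch uses $2k_i+O(1)$ tensor steps.
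\end{proof}

The resulting complexity is $O(1+\kappa^{2/(3p+1)}+\log\log(\mu R^q/\e))$. For $p=q=2$, it matches the strongly convex lower bound of \citet{arjevani2019}.

\section{Monteiro--Svaiter Acceleration with Backtracking}
The results of Section~\ref{sec:back} do not depend on the prox-function. We now apply them to the scheme of \citet{monteiro2013}. Suppose that an oracle call at $y$ provides a continuously differentiable model $\Phi_y$ with
\begin{equation}\label{eq:model}
\|\nabla f(x)-\nabla\Phi_y(x)\|\leq\delta\|x-y\|+L\|x-y\|^s\qquad\forall x\in\R^d,
\end{equation}
where $\delta\geq0$, $L>0$ and $s>1$ are unknown. If $D^pf$ is H\"older-continuous with exponent $\alpha\in(0,1]$, the Taylor polynomial $\Phi_{y,p}$ satisfies \eqref{eq:model} with $\delta=0$ and $s=p-1+\alpha$. An error of norm at most $\delta$ in the Hessian contributes the first term.

\begin{algorithm}[ht]
\caption{Monteiro--Svaiter method with backtracking}\label{alg:ms}
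\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0=v_0$, $a=a_0>0$, $\theta>1$. Set $A_0=0$.
\FOR{$t=1,2,\ldots$}
\STATE\label{line:ms} $a_t=a$; compute $A_t$ and $y_t$ by \eqref{eq:coupling}; set $\lambda_t=a_t^2/A_t$
\STATE $x_t$ is a solution of $\lambda_t\nabla\Phi_{y_t}(x)+x-y_t=0$ nearest to $y_t$
\IF{$x_t$ exists and $\|\lambda_t\nabla f(x_t)+x_t-y_t\|\leq\frac12\|x_t-y_t\|$}
\STATE accept the trial, set $v_t=v_{t-1}-a_t\nabla f(x_t)$ and $a=\theta a$
\ELSE
\STATE discard the trial, set $a=a/\theta$, and return to Line~\ref{line:ms}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each trial of Algorithm~\ref{alg:ms} uses one model and one further gradient. For $p=2$ with exact Hessians, it solves one linear system:
\[
x_t=y_t-(\nabla^2f(y_t)+\lambda_t^{-1}I)^{-1}\nabla f(y_t).
\]

\begin{theorem}\label{thm:ms}
Let $f$ be convex and differentiable, let \eqref{eq:model} hold, and let $R>0$. For every $\e>0$, Algorithm~\ref{alg:ms} finds $x_t$ with $f(x_t)-f^\ast\leq\e$ within
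\[
C\left[\left(\frac{LR^{s+1}}\e\right)^{\frac2{3s+1}}+\sqrt{\frac{\delta R^2}\e}+1+\big|\log\big(a_0(\delta+LR^{s-1})\big)\big|\right]
\]
trials, where $C$ depends only on $s$ and $\theta$.
\end{theorem}

The first term matches the lower bounds for Lipschitz and H\"older derivatives \citep{arjevani2019,grapiglia2020}. The second matches the lower bound for inexact Hessians \citep{agafonov2024}. The remaining terms do not depend on $\e$.

\begin{proof}
In this proof, $c$ and $C$ depend only on $s$ and $\theta$.

\emph{The potential.} Define $\psi_t$, $S_t$, $E_t$ and $\ell_t$ as before, now with $\psi_0(z)=\frac12\|z-x_0\|^2$. Then $v_t$ minimizes $\psi_t$, $\ell_t=\frac12a_t^2\|g_t\|^2$, and \eqref{eq:balance} holds. The acceptance test gives
\begin{equation}\label{eq:msgain}
S_t-S_{t-1}=A_{t-1}\Delta_t+\frac{r_t^2-\|\lambda_tg_t+x_t-y_t\|^2}{2\tau_t^2}\geq A_{t-1}\Delta_t+\frac{3r_t^2}{8\tau_t^2},\qquad a_t\|g_t\|\leq\frac{3r_t}{2\tau_t}.
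\end{equation}
Evaluating $\psi_t$ at $x^\ast$ gives
\begin{equation}\label{eq:mspot}
A_t(f(x_t)-f^\ast)+S_t+\tfrac12\|v_t-x^\ast\|^2\leq\tfrac12R^2.
\end{equation}
Thus $\|v_t-x^\ast\|\leq R$ and $r_t\leq2\tau_tR$, and so $\|x_t-x^\ast\|\leq(1-\tau_t)\|x_{t-1}-x^\ast\|+3\tau_tR$. By induction, all iterates and all trial points $y$ lie within $3R$ of $x^\ast$.

\emph{Rejections.} Let $\prox_\lambda=(I+\lambda\nabla f)^{-1}$. Both this map and $I-\prox_\lambda$ are nonexpansive. For a trial $(y,\lambda)$, put $r^\circ=\|y-\prox_\lambda(y)\|$. Then $r^\circ\leq\|y-x^\ast\|\leq3R$. We claim that the trial is accepted if
\begin{equation}\label{eq:accept}
\lambda\delta\leq\tfrac14\qquad\text{and}\qquad\lambda L(2r^\circ)^{s-1}\leq\tfrac14.
\end{equation}
Let $F=\nabla f-\nabla\Phi_y$. On the ball $\|x-y\|\leq2r^\circ$, we have $\lambda\|F(x)\|\leq\frac12\|x-y\|$. Hence the continuous map $x\mapsto\prox_\lambda(y+\lambda F(x))$ sends this ball into itself. By Brouwer's theorem it has a fixed point, and this point solves $\lambda\nabla\Phi_y(x)+x-y=0$. Any nearest solution therefore lies in the ball. Its residual in the test is $\lambda F(x)$, so it is accepted.

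Put $\Lambda=\delta+LR^{s-1}$. Every rejected trial now has $\hat a\geq\hat\lambda\geq c/\Lambda$. Thus every iteration terminates, and $a_t\geq\underline a=\min\{a_0,c/\Lambda\}$.

\emph{Valleys.} Take the admissible function
\[
n(A)=\max\big\{n_0,\ 2\theta\sqrt{\delta A},\ (LR^{s-1}A)^{2/(3s+1)}\big\}.
\]
Let $t$ be a valley with $\phi_t<1$. Its last rejected trial has $\hat\lambda\leq\theta^2A_t\tau_t^2\leq\theta^2A_t/n(A_t)^2$. The first condition in \eqref{eq:accept} therefore holds, so the second fails. Since $LA_t\leq R^{1-s}n(A_t)^{(3s+1)/2}$, this gives
\begin{equation}\label{eq:long}
r^\circ\geq cR\,n(A_t)^{-3/2}.
\end{equation}
Put $\mathcal E=S_{t+m}-S_{t-1}$ and $\bar r=\tau_t\sqrt{\mathcal E}$. For $t\leq i\leq t+m$, we have $a_t/2\leq a_i\leq\theta^ma_t$ and $\tau_i\leq\theta^m\tau_t$. By \eqref{eq:msgain}, $r_i\leq C\bar r$ and $\|v_i-v_{i-1}\|=a_i\|g_i\|\leq C\sqrt{\mathcal E}$. With $k$ and $e$ from Lemma~\ref{lem:return}, it follows that
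\[
e\leq C\bar r,\qquad\hat\lambda\|g_k\|\leq\theta^2\tau_ta_t\|g_k\|\leq C\bar r,\qquad\hat\lambda\Delta_k\leq\theta^2\tau_t^2A_{k-1}\Delta_k\leq C\bar r^2.
\]
Apply \eqref{eq:return} at $u=\prox_{\hat\lambda}(\hat y)$, where $\hat\lambda\nabla f(u)=\hat y-u$. We obtain $(r^\circ)^2\leq C\bar r(r^\circ+\bar r)$, so $r^\circ\leq C\bar r$. By \eqref{eq:long},
\[
S_{t+m}-S_{t-1}\geq\frac{cR^2}{\tau_t^2n(A_t)^3}=\frac{cR^2}{\phi_t^2n(A_t)}.
\]
By \eqref{eq:mspot}, the left-hand sides sum to at most $(m+1)R^2/2$. Hence \eqref{eq:budget} holds with $K=C$.

\emph{Counting.} If $f(x_T)-f^\ast>\e$, then $A_T<R^2/\e$ by \eqref{eq:mspot}. Lemma~\ref{lem:count} gives
\[
T\leq C\left[\left(\frac{LR^{s+1}}\e\right)^{\frac2{3s+1}}+\sqrt{\frac{\delta R^2}\e}+1+\log\frac{\Lambda R^2}\e+\log\frac1{\Lambda\underline a}\right].
\]
The first logarithm is dominated by the three terms before it. Finally, $T+1$ iterations contain at most $2(T+1)+\log_\theta(a_0/\underline a)$ trials.
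\end{proof}

\section{Conclusion}
\textbf{Limitations.} Our constants are large, and we report no experiments. In particular, we have not tested how the margin affects the practical performance of NATA. The nonasymptotic bound \eqref{eq:main} concerns the best iterate. For the last iterate, the optimal rate is proved only asymptotically. Theorem~\ref{thm:lower} covers $p=2$ and $\theta\geq3$. Corollary~\ref{cor:super} bounds the error itself rather than the ratio of consecutive errors. For $p\geq3$, Theorem~\ref{thm:ms} counts only oracle calls, because the model equation in Algorithm~\ref{alg:ms} may be nonmonotone. Algorithm~\ref{alg:nata} uses the usual implementable tensor steps.

\textbf{Conclusion and Future work.} Nesterov's accelerated tensor iteration attains the optimal rate once its weights are chosen by backtracking with a margin. Its classical rate is thus a consequence of how the weights are chosen. The Monteiro--Svaiter iteration is likewise optimal with backtracking alone. Two questions remain. \textit{Does \eqref{eq:main} hold for the last iterate? Is its dependence on $\sigma$ sharp in the whole range $1/T\leq\sigma\leq1$?}

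\appendix
\section{Related Works}
The exponent $(3p+1)/2$ itself is known. It was reached up to a logarithm by \citet{monteiro2013} for $p=2$, and by \citet{gasnikov2019}, \citet{bubeck2019} and \citet{jiang2019} for general $p$. \citet{kovalev2022} and \citet{carmon2022} reached it exactly. \citet{song2021} interpolate between the two families by varying the degree of the prox-function. In their analysis, degree $p+1$ gives Nesterov's rate and degree $2$ gives the Monteiro--Svaiter rate. Theorem~\ref{thm:main} shows that degree $p+1$ also permits the optimal rate.

For $p=2$, the optimal method of \citet{carmon2022} adapts to the H\"older exponent. Optimal bounds with inexact Hessians are due to \citet{chen2026} and, without knowledge of the constants, to \citet{agafonov2026}. For $p=2$, Theorem~\ref{thm:ms} recovers these bounds without momentum damping. For $p\geq3$, the Taylor oracle of \citet{carmon2022} takes the H\"older exponent as input, and the universal methods of \citet{grapiglia2020} have suboptimal rates. \citet{dorn2026} determines the total number of second-order queries needed under a Lipschitz third derivative, including those made by the subsolver. We count tensor steps only.

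Our proofs borrow several ideas. Using long steps to exhaust the slack of an estimating sequence is due to \citet{monteiro2013}, as are the estimates \eqref{eq:msgain} and \eqref{eq:mspot}, apart from the retained term $\Delta_t$. \citet{carmon2022} credit iterations to nearby turning points of a multiplicatively updated parameter, and Lemma~\ref{lem:count} is in the same spirit. Their damped update keeps a failed trial, so that trial enters the potential directly. In our methods it is discarded, and Lemma~\ref{lem:return} recovers its contribution. Bregman distances between nearby iterates are also used by \citet{dorn2026}, to bound the cost of warm starts. Backtracking with increasing steps for accelerated first-order methods was studied by \citet{scheinberg2014}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\eta>0$ be small, depending only on $\theta$. Put $\mu=\eta^2/T^3$ and
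\[
f(z)=\frac1{2\mu}\big(z^{(1)}\big)^2+\frac\mu2\big(z^{(2)}-1\big)^2,\qquad x_0=(1,0),\qquad x^\ast=(0,1).
\]
Since $M=2$, the exact step $x$ from $y$ is characterized by $\nabla f(x)=\|y-x\|(y-x)$. For $\beta\in[3/2,2]$, consider the \emph{reference run}, which uses $\nu=2\beta$ at every iteration and performs no tests. It has $A_t=\beta t^3$ and depends continuously on $\beta$. We will choose $\beta$ so that Algorithm~\ref{alg:nata} with $\nu_0=2\beta$ reproduces its first $T$ iterations. Write $u_t=v_t^{(1)}$. All constants in $O(\cdot)$ depend only on $\theta$.

\paragraph{Reduction to a scalar recurrence.}
Let $0\leq t<T$, and suppose that $|u_i|\leq1$ for all $i\leq t$. Consider a trial at iteration $t+1$ with weight $a\in\{a_{t+1},\theta a_{t+1}\}$. Denote its data by $A,\tau,y,x,g,r,v,\psi$, and let $G=\sum_{i\leq t}a_ig_i+ag$. Note that $\mu A\leq2\theta\eta^2$.

The step equation puts $x^{(1)}$ between $y^{(1)}$ and $0$, and $x^{(2)}$ between $y^{(2)}$ and $1$. Also, $\|v-x_0\|(v-x_0)=-G$. By induction over the iterations,
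\[
|x^{(1)}|,|y^{(1)}|\leq1,\qquad x^{(2)},y^{(2)}\in[0,1],\qquad 0\leq-G^{(2)}\leq\mu A,\qquad 0\leq v^{(2)}\leq\sqrt{\mu A}\leq1.
\]
Hence $r\leq2$, $|x^{(1)}|\leq2\mu$ and $0\leq x^{(2)}-y^{(2)}\leq\sqrt\mu$. In particular,
\begin{equation}\label{eq:second}
x^{(2)}\leq\sqrt{\mu A}+T\sqrt\mu=O(\eta).
\end{equation}
These bounds also give $\sqrt a\,(y-x)=(\sqrt a\,\tau u_t,\,0)+O(\eta)$, where we use $\tau=1$ if $t=0$. Since $a\tau^2=O(1)$, it follows that $ag^{(1)}=a\tau^2u_t|u_t|+O(\eta)$.

Let $H(u)=(1-u)|1-u|$, which is strictly decreasing. Then $G^{(1)}=H(v^{(1)})+O(\eta)$, and the same relation holds at iteration $t$. Therefore
\begin{equation}\label{eq:scalar}
H(v^{(1)})=H(u_t)+a\tau^2u_t|u_t|+O(\eta).
\end{equation}
Every step so far has $f(x_i)=O(\mu)$ and $\la g_i,x_0-x_i\ra=g_i^{(1)}+O(\mu)$, and so does the trial. Since $\psi(v)=\psi(x_0)-\frac23\|G\|^{3/2}$, the slack of the trial is
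\begin{equation}\label{eq:slack}
\psi(v)-Af(x)=P-\tfrac23|P|^{3/2}+O(\eta),\qquad\text{where}\quad P=H(v^{(1)}).
\end{equation}
The main term is positive for $0<P<9/4$ and negative for $P\notin[0,9/4]$.

Put $\omega=t/(t+1)$, so that $\tau_{t+1}=1-\omega^3$. For the reference weight, the coefficient $a\tau^2$ equals
\[
c_t=\beta(1+\omega+\omega^2)^3\leq2(2+\omega^3)^3\leq54.
\]
For the enlarged weight it equals $\Theta_tc_t$, where $\theta\geq3$ implies
\[
\Theta_t=\frac{\theta^3}{(1+(\theta-1)\tau_{t+1})^2}\geq\frac{27}{(3-2\omega^3)^2}\geq3.
\]

\paragraph{Windows for the oscillation.}
For $t\geq1$, let $b_t=(-1)^tu_t$ and $W_t=[3/c_t,\,0.4]$. These intervals are nondegenerate because $c_t\geq c_1>8$. Assume that $b_i\in W_i$ for $1\leq i\leq t$, and that $t<T$ in (ii)--(iv). Each comparison below has a positive gap independent of $t$, $T$ and $\beta$. It therefore survives the $O(\eta)$ errors when $\eta$ is small.

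\begin{enumerate}
\item[(i)] \emph{The reference trial at iteration $t$ passes the test.} Indeed, $H(u_t)\in[0.36,1.96]$, and \eqref{eq:slack} applies.

\item[(ii)] \emph{The enlarged trial at iteration $t+1$ fails the test.} The maximum of $(2+z)^3(3-2z)^2$ on $[0,1]$ is attained at $z=0.1$ and is less than $73$. Since $c_tb_t\geq3$,
\[
\Theta_tc_tb_t^2-2b_t\geq\frac{9\Theta_t-6}{c_t}\geq\frac{243-6(3-2\omega^3)^2}{2(2+\omega^3)^3(3-2\omega^3)^2}\geq\frac{189}{146}>1.29.
\]
By \eqref{eq:scalar}, this trial has $P\geq2.29-O(\eta)$ if $u_t=b_t$, and $P\leq-0.13+O(\eta)$ if $u_t=-b_t$. In both cases \eqref{eq:slack} is negative.

\item[(iii)] \emph{If $b_t=0.4$, then $b_{t+1}>0.4$.} Moving from $\pm0.4$ to $\mp0.4$ changes $H$ by $1.6$ in absolute value. The change in \eqref{eq:scalar} has the same sign and size $0.16c_t+O(\eta)$. For $t\geq2$, we have $c_t>14$. For $t=1$, the relation $H(u_1)=\beta+O(\eta)$ gives $\beta=1.96+O(\eta)$, so $c_1\geq10.5-O(\eta)$.

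\item[(iv)] \emph{If $b_t=3/c_t$, then $b_{t+1}<3/c_{t+1}$.} Let $\varrho=c_t/c_{t+1}$. Moving from $\pm b_t$ to $\mp\varrho b_t$ changes $H$ in absolute value by
\[
(1+\varrho)\,b_t\,\big(2\mp(1-\varrho)b_t\big).
\]
For $t=1$, the lower signs apply and $\varrho>0.56$. For $t\geq2$, we have $\varrho\geq c_2/c_3>3/4$, because $c_t^{1/3}$ is concave and increasing in $t$. In both cases the displayed quantity exceeds $3.1b_t$. The change in \eqref{eq:scalar} has size only $3b_t+O(\eta)$, and $b_t\geq1/18$.
\end{enumerate}

\paragraph{Choice of $\beta$.}
We have $b_1=\sqrt\beta-1+O(\eta)$. This value is below $W_1$ at $\beta=3/2$ and above $W_1$ at $\beta=2$. By continuity, there is a closed interval $I_1$ of values of $\beta$ on which $b_1$ stays in $W_1$ and meets both of its endpoints. Suppose that such an interval $I_t$ has been found for $b_t$, with $t<T$. By (iii) and (iv), $b_{t+1}$ takes values on $I_t$ both below and above $W_{t+1}$. So there is a closed interval $I_{t+1}\subset I_t$ on which $b_{t+1}$ stays in $W_{t+1}$ and meets both endpoints.

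Choose $\beta\in I_T$ and $\nu_0=2\beta\in[3,4]$. By (i) and (ii), the algorithm accepts $\nu_0$ at the first iteration. At every iteration $2\leq t\leq T$, it rejects $\theta\nu_0$ and then accepts $\nu_0$. It therefore follows the reference run. By \eqref{eq:second}, $x_t^{(2)}\leq1/2$ for all $t\leq T$, and hence
\[
f(x_t)-f^\ast\geq\frac\mu8=\frac{\eta^2}{8T^3}.
\]
Since $M=2$ and $R=\sqrt2$, the theorem follows.\qed

\end{document}
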